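# Bounding the Size of Emptiness Certificates for Timed Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emptiness of a timed Büchi automaton can be certified by a list of numbered zones in which every successor of a zone is covered by a single entry. We determine how large the *smallest* such certificate can be. For diagonal-free, non-Zeno automata with $n\ge4$ clocks and constants up to $M$, the worst case is $2^{\Theta(n\log n+n^2\log(1+M/n))}$ entries per state. For fixed $n$, the exponent of $M$ lies between $n(n-2)$ and $n^2$. Certificates are therefore not polynomially bounded in the region graph. The lower bound holds even if entries are arbitrary convex sets and subsumption uses an arbitrary time-abstract simulation. We also determine what the certifier gains from implicit LU-abstraction. It can always be removed at the cost of a factor $(n+1)^n$, whatever the constants, and a factor $n^{(1-o(1))n}$ can be necessary.

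## 1 Introduction

A model checker that finds no accepting run in a timed Büchi automaton (TBA) has no counterexample to show for its work. Wimmer, Herbreteau and van de Pol [14] proposed that it output a certificate instead, and built a verified certifier for it. A certificate lists zones together with numbers. The certifier checks that each successor of an entry is subsumed by some entry, that the numbers never increase, and that they drop at accepting states.

This format leaves much freedom. The zones need not be reachable, so they may be extrapolated, merged or simply guessed. Moreover, zone inclusion may be replaced by subsumption up to a simulation. Reducing the size of certificates is named in [14] as a direction for further work. We ask how far any such reduction can go.

To answer this, it is not enough to make a model checker visit many zones, since a single over-approximation might replace all of them. We construct large families of zones in which *no two* members can share an entry.

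### 1.1 Related Work

The region graph [1] has $2^{\Theta(n\log(nM))}$ nodes per state. Tools explore zones instead, using extrapolation [3,4], merging [2], or subsumption with the non-convex abstraction $\alpha_{LU}$ [9,10]. A survey is given in [5].

*Certification.* The certificates of [14] extend certificates for unreachability by Wimmer and von Mutius [15], who also compress them after model checking.

*Lower bounds.* Herbreteau, Srivathsan and Walukiewicz [8] give zone graphs with at least $(d+1)^{k-1}$ nodes for $k+O(1)$ clocks and constant $d$. That bound concerns one particular graph and is below the number of regions. The closest work is by Herbreteau, Srivathsan, Tran and Walukiewicz [7]. They exhibit automata for which the standard reachability algorithm takes polynomial time while liveness is PSPACE-hard. We borrow their idea of hiding a hard automaton beneath large reachable zones. We know of no earlier lower bound that applies to all certificates and exceeds the number of regions, or that compares $\alpha_{LU}$ with all convex abstractions.

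*Techniques.* Our lower bounds use the fooling set method from automata theory and communication complexity. Our upper bounds build on two known facts: reachable zones order the clocks [8], and $\alpha_{LU}$ can be described by looking at two clocks at a time [10].

*Contributions.* All results are unconditional. As in [14], automata are diagonal-free and non-Zeno.

- For $n\ge4$, we determine the worst-case number of entries per state up to a constant factor in the exponent (Theorem 2). The lower bound covers both certifiers of [14], and its automata have size polynomial in $n$ and $M$.
- For $M=n$, we obtain automata that need $2^{\Omega(n^2)}$ entries, although they have only $2^{O(n\log n)}$ regions and their reachable configurations form one zone per state (Section 5).
- We show that $\alpha_{LU}$-subsumption saves at most a factor $(n+1)^n$, even if each entry has its own clock bounds (Theorem 3). This also limits the certificates for lazy abstraction suggested in [14].
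- We show that this factor is optimal up to $n^{o(n)}$. Already a certificate with $O(n^2)$ entries may need $(n/2)!$ entries when plain inclusion is required (Theorem 4).

## 2 Timed Automata and Certificates

In this section, we fix notation and define the kinds of certificates to be compared. Logarithms are binary, and $[k]=\{1,\dots,k\}$.

### 2.1 Timed Büchi Automata

A TBA has states $Q$, an initial state $q_0$, accepting states $F$, a set $X$ of $n$ clocks, and finitely many transitions. Each transition has a set of clocks to reset and a guard. A guard is a conjunction of constraints $x\mathbin{\#}c$ with $\#\in\{<,\le,=,\ge,>\}$ and $c\in\{0,\dots,M\}$, where $M\ge1$. We omit state invariants, as they can be moved into the guards.

A step consists of a delay followed by a transition, and the initial configuration is $(q_0,\mathbf 0)$. Following [14], we assume that all infinite runs are non-Zeno. A TBA is then *empty* if no run visits $F$ infinitely often. The automata that we construct have no infinite runs at all.

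For a set $W$ of valuations and a path $\sigma$ of transitions, $\mathrm{Post}_\sigma(W)$ is the set of valuations reached from $W$ along $\sigma$. We write $\mathrm{Paths}(q,W)$ for the set of finite paths $\sigma$ from $q$ with $\mathrm{Post}_\sigma(W)\neq\emptyset$.

### 2.2 Zones and Abstractions

Let $x_0$ be a symbol whose value is always $0$. A *zone* is a set of valuations given by strict or weak integer bounds on differences of elements of $X\cup\{x_0\}$. Its *canonical DBM* lists the tightest bound on each difference. $\mathrm{Post}_\sigma$ maps zones to zones. The nodes of the *zone graph* are the pairs $(q,\mathrm{Post}_\sigma(\{\mathbf 0\}))$, for feasible paths $\sigma$ from $q_0$ to $q$.

Given bounds $L,U:X\to\mathbb N\cup\{-\infty\}$, let $v\preceq_{LU}v'$ if, for every clock $x$,
$$v'(x)<v(x)\Rightarrow v'(x)>L(x)\qquad\text{and}\qquad v'(x)>v(x)\Rightarrow v(x)>U(x).$$
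Let $\alpha_{LU}(Z)=\{v\mid \exists v'\in Z.\ v\preceq_{LU}v'\}$. The *bounds of an automaton* are the largest constants in its lower and upper guards on each clock. For these bounds, $\preceq_{LU}$ is a time-abstract simulation [3]. This means that it is a quasi-order, and that each step from $v$ is matched from $v'$ by a step with the same transition and a related result.

### 2.3 Certificates

An *entry* is a triple $(q,K,i)$ of a state, a non-empty set of valuations and an integer. It covers $(q,W)$ *by inclusion* if $W\subseteq K$. It covers $(q,W)$ *by paths* if $\mathrm{Paths}(q,W)\subseteq\mathrm{Paths}(q,K)$.

**Definition 1.** Fix one of the two notions of covering. A *certificate* is a finite set of entries such that:

1. Some entry covers $(q_0,\{\mathbf 0\})$.
2. For each entry $(q,K,i)$ and each transition $t$ from $q$ to $q'$ with $\mathrm{Post}_t(K)\ne\emptyset$, some entry $(q',K',j)$ covers $(q',\mathrm{Post}_t(K))$, where $j\le i$, and $j<i$ if $q\in F$.

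Its *width* is the largest number of entries with the same state.

We distinguish four kinds.

- A *zone certificate* uses zones and inclusion. These are the certificates accepted by Algorithm 1 of [14].
- An *implicit certificate* uses zones and replaces the test $W\subseteq K$ in condition 2 by $W\subseteq\alpha_{LU}(K)$, for the bounds of the automaton. These are the certificates of [14, Section 4].
- A *convex certificate* uses arbitrary convex sets and covering by paths.
- A *lazy certificate* uses inclusion and sets $\alpha_{LU}(Z)$, where the zone $Z$ and the bounds $L,U$ are chosen freely for each entry. This kind is modelled on [9].

Subsumption up to any time-abstract simulation implies covering by paths. Hence every zone certificate is implicit, and every implicit certificate is convex. An implicit certificate also becomes a lazy one when each $Z$ is replaced by $\alpha_{LU}(Z)$, because $\mathrm{Post}_t(\alpha_{LU}(Z))\subseteq\alpha_{LU}(\mathrm{Post}_t(Z))$.

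All four kinds are sound by the following property. Its proof, like those of all numbered statements, is in the appendix.

**Proposition 1.** *Let an entry $(q,K,i)$ of a certificate cover $(q,W)$, and let $\sigma\in\mathrm{Paths}(q,W)$ end in $q'$. Then some entry $(q',K',j)$ with $j\le i$ covers $(q',\mathrm{Post}_\sigma(W))$. If $\sigma$ leaves an accepting state, one can take $j<i$.*

## 3 The Width of Convex Certificates

In this section, we first give a criterion that forces a certificate to be wide. Next, we apply it to zones whose DBMs have prescribed column sums. Finally, we count these zones and give a matching upper bound.

### 3.1 Fooling Sets

**Definition 2.** A TBA is *restarting* if it has a single accepting state $f$ and a state $s$ such that:

1. The only transition from $f$ is unguarded, resets all clocks, and leads to $s$.
2. Without this transition, the graph of the automaton is acyclic.
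3. The configuration $(s,\mathbf 0)$ is reachable, and $f$ is not reachable from it.

A pair $(q,K)$ is *unsafe* if $f$ is reachable from $(q,v)$ for some $v\in K$.

All runs of a restarting TBA are finite, so it is empty. Its certificates may contain unsafe entries, but the numbering forces enough of the entries to be safe.

**Proposition 2.** *In a restarting TBA, let $\sigma_1,\dots,\sigma_N\in\mathrm{Paths}(s,\{\mathbf 0\})$ end in a state $p$, and let $W_a=\mathrm{Post}_{\sigma_a}(\{\mathbf 0\})$. Fix a notion of covering. Suppose that $(p,K)$ is unsafe whenever $K$ is convex and covers both $(p,W_a)$ and $(p,W_b)$ for some $a\ne b$. Then every certificate with convex sets and this notion of covering has width at least $N$.*

The same holds for certificates that $f$ is unreachable from $(s,\mathbf 0)$, which have no numbers and no entry at $f$. Our lower bounds therefore apply to the format of [15] as well.

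### 3.2 Zones with Prescribed Column Sums

Let $n\ge2$ and $H\ge1$.

**Definition 3.** $\mathcal D(n,H)$ is the set of integer $n\times n$ matrices $D$ such that $D_{ii}=0$ and $D_{ij}\le D_{ik}+D_{kj}$ for all $i,j,k$, and such that $0\le D_{ij}\le H$ and $-H\le D_{ji}\le0$ for $i<j$.

Such a matrix describes the zone $\bigwedge_{i,j}x_i-x_j\le D_{ij}$. It is a standard fact that one point of the zone attains all bounds of a given column (cf. [6]).

Our automaton lets a path choose any matrix with given column sums $b_1,\dots,b_n$. It then checks whether
$$S_j=\sum_{i=1}^n\lceil x_i-x_j\rceil$$
exceeds $b_j$ for some $j$. This does not happen inside any of the chosen zones, but it does happen on a segment between any two of them. Fixing the sums removes only $n$ of the $n(n-1)$ degrees of freedom.

A *chain* has the states $(i,c)$ with $0\le i\le n$ and $|c|\le iH$, and is entered at $(0,0)$. For each integer *weight* $d\in[-H,H]$, it has reset-free transitions from $(i-1,c)$ to $(i,c+d)$. For each $j\in[n]$ we use two chains, with one transition for each of the following guards:

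| Chain | Guard for index $i$ and weight $d$ |
|---|---|
| $P_j$ | $x_j=H\ \wedge\ x_i\le H+d$ |
| $T_j$ (*exact* transition) | $x_j=2H\ \wedge\ x_i=2H+d$ |
| $T_j$ (*loose* transition) | $x_j=2H\ \wedge\ x_i>2H+d-1$ |

For an integer vector $b\in[-nH,nH]^n$, the automaton $A(n,H,b)$ is assembled as follows. All connecting transitions are unguarded, and reset nothing unless stated.

1. There is a path $s=s_1\to\dots\to s_n$ whose transition into $s_j$ resets $x_j,\dots,x_n$.
2. From $s_n$, the automaton passes through $P_1,\dots,P_n$ and arrives at $p$. It can leave $P_j$ only from the state $(n,b_j)$.
3. From $p$, it can enter any $T_j$. Each state $(n,c)$ of $T_j$ with $c>b_j$ leads to $f$.
4. From $f$, it resets all clocks and returns to $s$.
5. There is a copy $s_1'\to\dots\to s_n'$ of the path in item 1, and $s_1'$ is the initial state. From $s_n'$ there is a transition to every state outside this copy.

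Item 5 makes reachability trivial, in the spirit of [7]. The exact transitions prevent a simulation from identifying the corners of different zones.

**Theorem 1.** *The TBA $A(n,H,b)$ is restarting. It has $O(n^3H)$ states, $O(n^3H^2)$ transitions, and constants at most $3H$. Moreover:*

1. *For every state, the set of all valuations reachable there is a single node of the zone graph.*
2. *For some $b$, every convex certificate has width at least $|\mathcal D(n,H)|/(nH)^n$.*

### 3.3 The Worst-Case Width

It remains to count matrices.

**Proposition 3.** *Let $g,\ell\ge1$ and $m\ge2$ be integers with $gm\le n$ and $2\ell m\le H$. Then $|\mathcal D(n,H)|\ge(\ell+1)^{gm(m-1)}$.*

For very small constants, the order of the clocks matters more than their distances. A separate example covers this range.

**Proposition 4.** *For $k\ge2$, there is a restarting TBA with $2k$ clocks, $O(k^2)$ states and transitions, and $M=1$, whose convex certificates all have width at least $k!$.*

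For the upper bound, the classical extrapolated zone graph suffices.

**Proposition 5.** *Every empty TBA has a zone certificate of width at most*
$$n!\cdot\min\left\{\binom{n+4M+2}{n}^{n},\ 4^{(n+1)(4M+2)}\right\}.$$

These statements combine into our first main theorem. Let
$$\Phi(n,M)=n\log n+n^2\log(1+M/n).$$

**Theorem 2.** *Let $n\ge4$ and $M\ge1$, and consider TBA with $n$ clocks and constants at most $M$.*

1. *Every empty TBA has a zone certificate of width $2^{O(\Phi(n,M))}$. For fixed $n$, this width is $O(M^{n^2})$.*
2. *Some empty TBA of size polynomial in $n$ and $M$ has only convex certificates of width $2^{\Omega(\Phi(n,M))}$.*
3. *If $M\ge6n$, some $A(n,H,b)$ with $3H\le M$ has only convex certificates of width at least*
$$(2n^2)^{-n}\,\big(M/(6n)\big)^{n(n-2)}.$$

In the worst case, then, merging, polyhedra and simulations together improve on classical extrapolation by at most a constant factor in the exponent.

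## 4 Eliminating Implicit Abstraction

The basic certifier of [14] needs no knowledge of abstractions, whereas its extension must implement the test $Z\subseteq\alpha_{LU}(Z')$. In this section, we measure what this test can save on an individual automaton. We first remove it from an arbitrary certificate, and then show that the removal cannot be made substantially cheaper.

### 4.1 From Lazy Certificates to Zone Certificates

Writing $\alpha_{LU}(Z)$ as a union of zones is not sufficient, since a successor may meet several of them and fit into none. We need *all* maximal zones inside $\alpha_{LU}(Z)$. Their number can be bounded independently of the constants.

**Proposition 6.** *For every non-empty zone $Z$ and all bounds $L,U$, there is a family of at most $(n+1)^n$ zones inside $\alpha_{LU}(Z)$ such that every zone inside $\alpha_{LU}(Z)$ is included in one of them.*

**Theorem 3.** *Every lazy or implicit certificate can be turned into a zone certificate by replacing each entry with at most $(n+1)^n$ entries for the same state.*

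Consequently, the lower bounds of Section 3 hold for lazy certificates after division by $(n+1)^n$, although their entries need not be convex.

### 4.2 A Matching Example

Let $k\ge1$, $m\ge2$ and $r=km$. The automaton $B(k,m)$ has the clocks $x_1,\dots,x_r$ and $y_1,\dots,y_m$. In guards we write $\hat x_i$ for $x_i-(2m+1)(r-i)$.

1. From the initial state $s$, a path of unguarded transitions resets $x_1,\dots,x_r$ one after the other and ends in $p_0$.
2. For each $j\in[m]$ and each $J\subseteq[r]$ with $|J|\le k$, there is a state $(j,J)$ with two transitions, which form *round* $j$:
$$p_{j-1}\xrightarrow{\ \bigwedge_{i\notin J}\hat x_i\ge j,\quad y_j:=0\ }(j,J)\xrightarrow{\ \bigwedge_{i\in J}\hat x_i>j+m\ }p_j .$$
3. For all $i\in[r]$ and $j\in[m]$, there is a transition from $p=p_m$ to $f$ with guard $y_j>m\wedge\hat x_i\le j+m$.
4. From $f$, the automaton resets all clocks and returns to $s$.

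Round $j$ disables the guard for $(i,j)$ in one of two ways. It either establishes $\hat x_i-y_j\ge j$, or it waits until $x_i$ is too large. Under $\alpha_{LU}$, the first outcome subsumes the second. A convex set cannot safely contain both.

**Theorem 4.** *The TBA $B(k,m)$ is restarting. It has $n=(k+1)m$ clocks, at most $2n^{k+1}$ states, and constants in $O(n^2)$. Moreover:*

1. *It has an implicit certificate of width $1$ that consists of nodes of the zone graph.*
2. *Every certificate with convex sets and covering by inclusion, and in particular every zone certificate, has width at least $(m!)^k$.*

For $k=1$, this separates $O(n^2)$ entries from $(n/2)!$ entries. For $k=\lceil\log m\rceil$ and $m\to\infty$, the ratio of the two sizes is at least
$$\frac{(m!)^k}{2n^{k+1}}=n^{(1-o(1))n},$$
which matches Theorem 3.

## 5 Comparison with the Region Graph

In this section, we compare certificates with regions and locate the cause of the difference. The number of regions lies between $n!\,M^n$ and $n!\,2^n(2M+2)^n$ (see [1] for the upper bound). For the automata $A(n,H,b)$ chosen in the proof of Theorem 2, we obtain the following total sizes.

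| | $n=4$, $M\to\infty$ | $M=n\to\infty$ |
|---|---|---|
| States | $O(M)$ | $O(n^4)$ |
| Zones describing the reachable set exactly | $O(M)$ | $O(n^4)$ |
| Nodes of the region graph | $O(M^5)$ | $2^{O(n\log n)}$ |
| Entries of any convex or lazy certificate | $\Omega(M^8)$ | $2^{\Omega(n^2)}$ |

In the last column, merely reading a certificate takes superpolynomially longer than deciding emptiness with regions. We can say exactly for which parameters such a gap in size occurs.

**Corollary 1.** *On a set of pairs $(n,M)$ with $n\ge4$, the worst-case width of optimal zone, implicit or convex certificates is polynomial in the number of regions if and only if $\min(n,M/\log n)$ is bounded on that set.*

The cause is the requirement that a successor be covered by a *single* entry. Suppose that it only had to lie in the union of the entries with an admissible number. This is still sound, as one can follow an individual run through the entries. The reachable nodes of the region graph, each numbered by how many accepting nodes it reaches, would then form a certificate.

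## 6 Conclusion

We have shown that the smallest certificates for emptiness of diagonal-free TBA can be superpolynomially larger than the region graph, and we have determined their worst-case width up to a constant factor in the exponent. Implicit LU-abstraction can save a factor $n^{(1-o(1))n}$, but never more than $(n+1)^n$. These are worst-case results, so they leave room for compression on typical models.

Several questions remain. First, for a fixed number of clocks, we have only placed the exponent of $M$ between $n(n-2)$ and $n^2$.

Second, the automata of Theorem 2 have size polynomial in $M$. It would be interesting to obtain the same bounds with size polynomial in $n$ and $\log M$.

Finally, our results suggest extending verified certifiers with covering by unions. One would then like to know how the width depends on the number of entries allowed in each union.

## Appendix

We recall each statement briefly and prove it, in the order of the main text.

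### Proposition 1

*Covering propagates along paths, and numbers drop at accepting states.*

*Proof.* By induction it suffices to treat one transition $t$. For both notions of covering, $\mathrm{Post}_t(W)\ne\emptyset$ implies $\mathrm{Post}_t(K)\neq\emptyset$, and $\mathrm{Post}_t(K)$ covers $\mathrm{Post}_t(W)$. For inclusion this is monotonicity. For paths it follows from
$$\mathrm{Paths}(q',\mathrm{Post}_t(W))=\{\sigma\mid t\sigma\in\mathrm{Paths}(q,W)\}.\tag{1}$$
Now apply condition 2 of Definition 1 and transitivity of covering. ∎

### Proposition 2

*A fooling set of $N$ paths forces width $N$.*

*Proof.* Since $(s,\mathbf 0)$ is reachable, Proposition 1 gives an entry that covers $(s,\{\mathbf 0\})$. Let $i_0$ be the least number of such an entry.

No entry with a number at most $i_0$ is unsafe. Otherwise, apply Proposition 1 to that entry, which covers itself, and to a path that leads to $f$ and then to $s$. This yields an entry that covers $(s,\{\mathbf 0\})$ and has a number below $i_0$.

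By Proposition 1 again, each $(p,W_a)$ is covered by an entry with a number at most $i_0$. These entries are not unsafe, so by assumption they are pairwise different. ∎

In a certificate for unreachability, the propagation argument shows directly that no entry is unsafe, and the last paragraph applies without the numbers.

### Theorem 1

*$A(n,H,b)$ has one maximal zone per state, but needs width $|\mathcal D(n,H)|/(nH)^n$ for some $b$.*

*Proof.* There are $2n$ chains, each with $O(n^2H)$ states and $O(H)$ transitions per state. All constants lie in $[0,3H]$.

*The automaton is restarting.* The only non-obvious condition is that $f$ is unreachable from $(s,\mathbf 0)$. No clock is reset between $s_n$ and $f$, so each $S_j$ is constant on that part of a run. A transition of $P_j$ with index $i$ and weight $d$ implies $\lceil x_i-x_j\rceil\le d$. Passing through $P_j$ therefore implies $S_j\le b_j$. Both kinds of transitions of $T_j$ imply $d\le\lceil x_i-x_j\rceil$. Hence the run can reach the state $(n,c)$ of $T_j$ only if $c\le S_j\le b_j$.

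*Part 1.* Each state $s_j'$ is reached by only one path. Let $O=\{x_1\ge\dots\ge x_n\ge0\}$. Every reset set has the form $\{x_j,\dots,x_n\}$ or is empty, so all reachable valuations lie in $O$. The transition from $s_n'$ reaches any other state with exactly the zone $O$.

*Part 2.* For $D\in\mathcal D(n,H)$, the sum of column $j$ lies in $[-(n-j)H,(j-1)H]$, so it takes at most $nH$ values. Hence some $b$ is the vector of column sums of at least $|\mathcal D(n,H)|/(nH)^n$ matrices. Fix this $b$, and consider only these matrices.

Let $\sigma_D$ be the path from $s$ to $p$ that uses weight $D_{ij}$ at index $i$ of $P_j$. Let $W_D=\mathrm{Post}_{\sigma_D}(\{\mathbf 0\})$. Let $\tau_{D,j}$ be the path from $p$ through $T_j$ that uses the exact transitions with weights $D_{1j},\dots,D_{nj}$. We claim that
$$\tau_{D,j}\in\mathrm{Paths}(p,W_D)\qquad\text{for every }j.\tag{2}$$

Put $u_i=D_{ij}-D_{nj}$. The triangle inequality gives $u_i-u_k\le D_{ik}$ for all $i,k$. In particular $H\ge u_1\ge\dots\ge u_n=0$, so we can arrive at $s_n$ with valuation $u$. Traverse each $P_k$ instantaneously, $H-u_k$ time units after this arrival. These times are non-negative and non-decreasing in $k$. At such a time,
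$$x_k=H\qquad\text{and}\qquad x_i=H+u_i-u_k\le H+D_{ik},$$
so all guards hold. We reach $p$ with $x_j=u_j+H\le2H$, and wait until $x_j=2H$. Then $x_i=2H+D_{ij}$ for all $i$, which proves (2).

Now let a convex set $K$ cover $(p,W_D)$ and $(p,W_{D'})$ by paths, where $D\ne D'$. Choose a column $j$ in which the matrices differ. By (2), $K$ contains valuations $v$ and $v'$ from which $\tau_{D,j}$ and $\tau_{D',j}$, respectively, are feasible. The exact guards force $v(x_j),v'(x_j)\le2H$ and
$$v(x_i)-v(x_j)=D_{ij},\qquad v'(x_i)-v'(x_j)=D'_{ij}\qquad(i\in[n]).$$

Let $\varepsilon=1/(2H)$ and $w=(1-\varepsilon)v+\varepsilon v'\in K$. Since $|D'_{ij}-D_{ij}|\le H$,
$$d_i:=\lceil w(x_i)-w(x_j)\rceil=\begin{cases}D_{ij}+1&\text{if }D'_{ij}>D_{ij},\\ D_{ij}&\text{otherwise.}\end{cases}$$
Each $d_i$ lies in $[-H,H]$. The two columns differ and have the same sum, so the first case occurs at least once. Thus $\sum_i d_i>b_j$.

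From $(p,w)$ we can wait until $x_j=2H$ and take the loose transitions of $T_j$ with weights $d_1,\dots,d_n$. This leads to $f$. So $(p,K)$ is unsafe, and Proposition 2 applies. ∎

### Proposition 3

*If $gm\le n$ and $2\ell m\le H$, then $|\mathcal D(n,H)|\ge(\ell+1)^{gm(m-1)}$.*

*Proof.* Let $V$ be a non-empty set of integer vectors with $H\ge u_1\ge\dots\ge u_n\ge0$. Then $D_{ij}=\max_{u\in V}(u_i-u_j)$ defines a matrix in $\mathcal D(n,H)$. We construct many sets $V$ with different matrices.

Identify the first $gm$ indices with the pairs in $[m]\times[g]$, in lexicographic order. All further coordinates will be $0$. Choose $e_k(a,b)\in\{\ell,\dots,2\ell\}$ for all $k\in[g]$ and all $a\ne b$ in $[m]$, and put $e_k(a,a)=0$. There are $(\ell+1)^{gm(m-1)}$ choices. Let $V$ consist of the vectors $u^{c,h}$, for $c\in[m]$ and $h\in[g]$, given by
$$u^{c,h}_{(b,k)}=2\ell(m-b+1)-\begin{cases}0&\text{if }k<h,\\ e_k(c,b)&\text{if }k=h,\\ 2\ell&\text{if }k>h.\end{cases}$$
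These vectors are non-increasing, with values in $[0,2\ell m]$.

Fix $k$ and $a\neq b$, and consider $u^{c,h}_{(a,k)}-u^{c,h}_{(b,k)}-2\ell(b-a)$.

- If $h\ne k$, it is $0$.
- If $h=k$ and $c\ne a$, it is $e_k(c,b)-e_k(c,a)\le\ell$.
- If $h=k$ and $c=a$, it is $e_k(a,b)\ge\ell$.

Hence $D_{(a,k),(b,k)}=2\ell(b-a)+e_k(a,b)$, so the matrix determines all choices. ∎

### Proposition 4

*With $2k$ clocks and $M=1$, width $k!$ can be necessary.*

*Proof.* The clocks are $x_i,y_i$ for $i\in[k]$. The automaton moves from the initial state $s$ to $p$ in $k$ rounds. Each round chooses any $i$ and has two unguarded transitions. The first resets $x_i$ and the second resets $y_i$. For all $i\ne j$, there is a transition from $p$ to $f$ with guard
$$x_i>1\ \wedge\ x_j=1\ \wedge\ y_i<1,$$
and $f$ restarts at $s$.

From $p$ there are also $k$ further rounds, without resets, that lead to a dead end. Each chooses any $i$ and has two transitions. The first has guard $x_i=1$ and the second has guard $x_i>1\wedge y_i<1$.

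In a run from $(s,\mathbf 0)$ to $p$, either $x_i$ and $y_i$ are never reset, or their last resets are consecutive. So $y_i<x_j<x_i$ cannot hold at $p$, and the automaton is restarting.

For a permutation $\pi$ of $[k]$, let $\sigma_\pi$ and $\tau_\pi$ choose $\pi(1),\dots,\pi(k)$ in the first and second group of rounds, respectively. Then $\sigma_\pi\tau_\pi$ is feasible from $\mathbf 0$: perform the $2k$ resets at distinct times in $[0,1]$. Conversely, every valuation from which $\tau_\pi$ is feasible satisfies
$$1\ge x_{\pi(1)}>\dots>x_{\pi(k)}\qquad\text{and}\qquad y_i<x_i\ \text{ for all } i.$$

Suppose that a convex set $K$ covers, by paths, the results of $\sigma_\pi$ and $\sigma_{\pi'}$, where $\pi\ne\pi'$. Then $K$ contains such valuations $v$ for $\pi$ and $v'$ for $\pi'$. Choose $i,j$ with $v(x_i)>v(x_j)$ and $v'(x_i)<v'(x_j)$.

On the whole segment from $v$ to $v'$ we have $y_i<x_i$ and $x_j\le1$, and at some point of it we have $x_i=x_j$. Moving from that point slightly towards $v$ gives $y_i<x_j<x_i$. Waiting until $x_j=1$ then enables a transition to $f$. Proposition 2 concludes the proof. ∎

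### Proposition 5

*Every empty TBA has a zone certificate of the stated width.*

*Proof.* The extrapolation $\mathrm{Extra}_M(Z)$ is obtained from the canonical DBM of $Z$ by replacing bounds above $(\le,M)$ with $\infty$, and bounds below $(<,-M)$ with $(<,-M)$. We use two published facts.

- $\mathrm{Extra}_M(Z)$ includes $Z$, and each of its valuations is region equivalent to a valuation in $Z$ [4].
- For diagonal-free automata with constants at most $M$, region equivalence is a time-abstract bisimulation of finite index [1].

Let $Z^\uparrow$ be the closure of $Z$ under delays, and let $\beta(Z)=\mathrm{Extra}_M(Z^\uparrow)$. Then $Z\subseteq\beta(Z)$ and $\mathrm{Paths}(q,\beta(Z))=\mathrm{Paths}(q,Z)$. Let $G$ be the graph generated from $(q_0,\beta(\{\mathbf 0\}))$ by the edges $(q,Z)\to(q',\beta(\mathrm{Post}_t(Z)))$, for non-empty successors.

*Counting.* Call a zone *ordered* if one weak linear order of the clocks holds throughout it. The zone $\{\mathbf 0\}$ is ordered, and delays, guards and resets preserve this property (cf. [8]). So does $\mathrm{Extra}_M$, because a bound at most $(\le,0)$ remains at most $(\le,0)$. Thus every zone of $G$ is $\beta(Y)$ for some ordered $Y$.

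Fix one of the $n!$ orders, and rename the clocks so that $x_0\le x_1\le\dots\le x_n$ on $Y^\uparrow$. The tightest bound on $x_i-x_j$ is non-decreasing in $i$ and non-increasing in $j$. This remains true after the replacements, which leave $4M+2$ finite values and $\infty$. We count the resulting matrices in two ways.

- Column $0$ and the diagonal are fixed. Each other column is a monotone sequence of $n$ further entries. This gives at most $\binom{n+4M+2}{n}^n$ matrices.
- For each finite value, the positions that hold at most this value form a staircase. There are $\binom{2n+2}{n+1}\le4^{n+1}$ staircases. This gives at most $4^{(n+1)(4M+2)}$ matrices.

*Numbering.* We argue as in [13] and [14]. Suppose that $G$ has a cycle through an accepting state. Unrolling it gives an infinite sequence of transitions from $q_0$. By (1) and the invariance of $\mathrm{Paths}$ under $\beta$, each finite prefix is feasible from $\mathbf 0$. By König's lemma, the whole sequence labels a path of the region graph, and by bisimulation it labels a run. This contradicts emptiness.

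Number each node by how many accepting nodes it reaches, itself included. This number never increases along an edge. It drops on leaving an accepting node, as that node lies on no cycle. The numbered nodes therefore form a zone certificate. ∎

### Theorem 2

*The worst-case width is $2^{\Theta(\Phi(n,M))}$.*

*Proof.* Put $\lambda=n^2\log(1+M/n)$. We always have $\lambda\le2nM$, and we have $\lambda\ge nM$ if $M\le n$.

*Part 1.* If $M\le n$, use the second bound of Proposition 5. If $M\ge n$, use the first bound together with $\binom{n+4M+2}{n}\le\big(e(1+6M/n)\big)^n$. The first bound also gives $O(M^{n^2})$ for fixed $n$.

*Part 3.* Take $\ell=\lfloor M/(6n)\rfloor$, $H=2n\ell$, $g=1$ and $m=n$. Theorem 1 and Proposition 3 give width at least
$$\frac{(\ell+1)^{n(n-1)}}{(2n^2\ell)^n}\ \ge\ \frac{(\ell+1)^{n(n-2)}}{(2n^2)^n},\tag{3}$$
and $\ell+1>M/(6n)$.

*Part 2.* Let $2^w$ be the largest lower bound that Theorem 1, with $3H\le M$, or Proposition 4 provides for $n$ clocks. For odd $n$, add an unused clock in Proposition 4. We claim that
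$$w\ge\lambda/72-n\log(2n^2).\tag{4}$$

- Let $M\ge6n$. With $\ell$ as above, $1+M/n\le1+6(\ell+1)\le(\ell+1)^4$. Also $n(n-2)\ge n^2/2$. So the numerator on the right of (3) is at least $2^{\lambda/8}$.
- Let $12\le M<6n$. Take $\ell=1$, $m=\lfloor M/6\rfloor$, $g=\lfloor n/m\rfloor$ and $H=2m$. Then $gm\ge n/2$, $m-1\ge M/18$ and $nH\le2n^2$. So $w\ge nM/36-n\log(2n^2)$.
- Let $M<12$. Then $\lambda\le24n$, and the right side of (4) is negative.

Proposition 4 gives $w\ge\log(\lfloor n/2\rfloor!)$, so $n\log n=O(w)$ for $n\ge4$. By (4), also $\lambda=O(w)$. Hence $\Phi(n,M)=O(w)$. ∎

### Proposition 6

*$\alpha_{LU}(Z)$ contains at most $(n+1)^n$ maximal zones.*

*Proof.* Put $L(x_0)=U(x_0)=0$. A *pair* $(x,y)$ consists of distinct elements of $X\cup\{x_0\}$ for which the canonical DBM of $Z$ has a finite bound on $y-x$. Let $\varphi_{xy}$ be this constraint, let $c_{xy}$ be its constant, and put
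$$\theta_{xy}=\min\{U(x),\ L(y)-c_{xy}\}.$$

*Step 1.* We show the following pointwise form of the criterion in [10]:
$$v\notin\alpha_{LU}(Z)\iff\text{for some pair, } v(x)\le\theta_{xy}\text{ and }v\not\models\varphi_{xy}.\tag{5}$$

The valuations $v'$ with $v\preceq_{LU}v'$ form a box that contains $v$. Its upper constraint on $x$ is $v'(x)\le v(x)$ if $v(x)\le U(x)$, and is absent otherwise. Its lower constraint on $y$ is $v'(y)\ge v(y)$ if $v(y)\le L(y)$, and is $v'(y)>L(y)$ otherwise.

The box misses $Z$ exactly if the joint system of difference constraints has a contradictory simple cycle (see [11]). All edges of the box touch $x_0$. Such a cycle therefore uses at most one upper constraint, on some $x$, and at most one lower constraint, on some $y$. If one of the two is not used, take $x_0$ for the corresponding clock. We have $x\neq y$, as the box and $Z$ are both non-empty. By canonicity, the rest of the cycle can be replaced by $\varphi_{xy}$.

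So the box misses $Z$ exactly if, for some pair, $v(x)\le U(x)$ and one of the following holds:

- $v(y)\le L(y)$ and $v\not\models\varphi_{xy}$;
- $v(y)>L(y)$ and $v(x)\le L(y)-c_{xy}$.

The first case implies $v(x)\le L(y)-c_{xy}$, and the second implies $v\not\models\varphi_{xy}$. This proves (5).

*Step 2.* Let $Y\subseteq\alpha_{LU}(Z)$ be a zone, and let $u\in Y$ satisfy $u(x)\le\theta_{xy}$. We claim that $\varphi_{xy}$ holds throughout $Y$. The argument uses the standard max-plus convexity of zones (cf. [12]).

Suppose that $u'\in Y$ violates $\varphi_{xy}$. For $z\in X\cup\{x_0\}$, put
$$h(z)=\max\{u(z)-u(x),\ u'(z)-u'(x)\},\qquad w(z)=h(z)-h(x_0).$$
Each difference $w(z)-w(z')$ is at most the larger of the corresponding differences in $u$ and $u'$. Hence $w\in Y$. Moreover,
$$w(x)=\min\{u(x),u'(x)\}\le\theta_{xy}\qquad\text{and}\qquad w(y)-w(x)\ge u'(y)-u'(x).$$
By (5), $w\notin\alpha_{LU}(Z)$, which is a contradiction.

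*Step 3.* For each clock $x$, choose a value $\tau(x)$ among $-\infty$ and the at most $n$ values $\theta_{xy}$. Put $\tau(x_0)=-1$. There are at most $(n+1)^n$ choices. Define the zone
$$Y_\tau:\qquad\bigwedge_{x\in X}x>\tau(x)\ \wedge\bigwedge_{(x,y):\ \theta_{xy}>\tau(x)}\varphi_{xy}.$$
By (5), $Y_\tau\subseteq\alpha_{LU}(Z)$.

Given a non-empty zone $Y\subseteq\alpha_{LU}(Z)$, choose for each clock the largest available $\tau(x)$ such that $x>\tau(x)$ throughout $Y$. If $\theta_{xy}>\tau(x)$, then some $u\in Y$ has $u(x)\le\theta_{xy}$. For $x=x_0$ this holds because $\theta_{xy}$ is then a non-negative integer. By Step 2, $Y\subseteq Y_\tau$. ∎

### Theorem 3

*Lazy and implicit certificates can be turned into zone certificates with a factor $(n+1)^n$.*

*Proof.* By Section 2.3, it suffices to treat lazy certificates. Replace each entry $(q,K,i)$ by the entries $(q,Y,i)$, for the non-empty zones $Y$ that Proposition 6 gives for $K$. The zone $\{\mathbf 0\}$ remains covered.

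A non-empty successor $\mathrm{Post}_t(Y)$ is a zone inside $\mathrm{Post}_t(K)$. Hence it lies inside the set $K'$ of an old entry with an admissible number. By Proposition 6, it lies inside one of the zones that replace $K'$. ∎

### Theorem 4

*$B(k,m)$ has an implicit certificate of width $1$, but needs width $(m!)^k$ with inclusion.*

*Proof.* There are at most $(r+1)^k\le n^k$ sets $J$, and so at most $n+2+mn^k\le2n^{k+1}$ states. All constants are below $(2m+1)r$. The bounds of the automaton satisfy $L(y_j)=m$.

*Part 1.* For each state $q\neq f$, let $Z_q$ be the zone reached from $(s,\{\mathbf 0\})$ along the path to $q$ that chooses $J=\emptyset$ in all completed rounds. This zone is non-empty, as the path has only lower guards. We take the entries $(q,Z_q,0)$.

The constraints $\hat x_i-y_j\ge j$ hold in $Z_p$ and are preserved by delays. Hence no transition to $f$ is enabled from $Z_p$. Every other transition maps an entry exactly to an entry, except for the transitions from $(j,J)$ to $p_j$ with $J\ne\emptyset$.

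Let $v$ belong to the successor of $Z_{(j,J)}$. It results from a run that takes the two transitions of round $j$ at some times $t_1\le t_2$. Let $t'$ be the earliest time from $t_1$ on at which $\hat x_i\ge j$ holds for all $i$. If $t'>t_1$, then some $i\in J$ has $\hat x_i=j$ at time $t'$ and $\hat x_i>j+m$ at time $t_2$. In that case $t_2-t'>m$.

Change round $j$ of this run so that it chooses $\emptyset$ and takes its transitions at times $t'$ and $t_2$. The result $v'$ lies in $Z_{p_j}$. Either $v'=v$, or the two valuations differ only in $y_j$ and satisfy $L(y_j)<v'(y_j)<v(y_j)$. Thus $v\preceq_{LU}v'$, and the entries form an implicit certificate.

This certificate has no entry at $f$. By Proposition 1, $f$ is unreachable from $(s,\mathbf 0)$, so $B(k,m)$ is restarting.

*Part 2.* Consider the maps $\kappa:[r]\to[m]$ that take each value exactly $k$ times. There are at least $(m!)^k$ of them. Let $\sigma_\kappa$ be the path from $s$ to $p$ that chooses $J=\kappa^{-1}(j)$ in round $j$, and let $W_\kappa=\mathrm{Post}_{\sigma_\kappa}(\{\mathbf 0\})$.

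Every vector $(\hat x_1,\dots,\hat x_r)\in[0,2m+1]^r$ satisfies $x_1\ge\dots\ge x_r\ge0$. It can therefore be reached at $p_0$ after a delay.

Let $\kappa\ne\kappa'$. After swapping them if necessary, choose $i$ with $\kappa(i)<\kappa'(i)$, and put $j=\kappa'(i)$. Let $\varepsilon=1/(2m+2)$. We construct two runs.

- Along $\sigma_\kappa$, start round 1 with $\hat x_h=\kappa(h)+m+\frac12$ for all $h$, and take all rounds without delay. All guards hold. The result $v\in W_\kappa$ has $v(\hat x_i)\le j+m-\frac12$.
- Along $\sigma_{\kappa'}$, start round 1 with $\hat x_i=j-1$ and with $\hat x_h=2m+1$ for all $h\ne i$. Proceed without delay up to and including the reset of $y_j$. Then wait $m+1+\varepsilon/2$ time units, and finish without delay. The clocks $x_h$ with $h\neq i$ satisfy all their guards. So does $x_i$, as it belongs to $J$ only in round $j$. The result $v'\in W_{\kappa'}$ has $v'(\hat x_i)=j+m+\varepsilon/2$ and $v'(y_j)>m+1$.

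A convex set that includes $W_\kappa$ and $W_{\kappa'}$ contains $w=\varepsilon v+(1-\varepsilon)v'$. We have
$$w(\hat x_i)\le j+m-\tfrac\varepsilon2+(1-\varepsilon)\tfrac\varepsilon2\le j+m,\qquad w(y_j)>(1-\varepsilon)(m+1)>m.$$
So $w$ enables a transition to $f$. Proposition 2, applied with covering by inclusion, gives the bound. ∎

### Corollary 1

*The width is polynomial in the number of regions exactly if $\min(n,M/\log n)$ is bounded.*

*Proof.* By Theorem 2 and the bounds on the number of regions, the width is polynomial in that number exactly if
$$\rho=\frac{n\log(1+M/n)}{\log(nM)}$$
is bounded. We always have $\rho\le n$ and $\rho\le2M/\log n$.

Conversely, if $M\le n$, then $\rho\ge M/(2\log n)$. If $M\ge n$, then $\log(nM)\le(2\log n+1)\log(1+M/n)$, so $\rho\ge n/(2\log n+1)$. Hence $\rho$ is unbounded whenever $\min(n,M/\log n)$ is. ∎
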